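# Projection-Induced Ambiguities in Generic Orbit Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study orbit recovery when each observation is a uniformly rotated signal passed through a fixed linear map. Such a projection can create new ambiguities, like handedness in cryo-EM. We determine these ambiguities for generic signals in any finite-dimensional representation, for every projection over $\mathrm{SO}(2)$ and for every projection over $\mathrm{SO}(3)$ that retains some harmonic degree of at least $17$. Regard the noiseless observation as a function on the group. Then this function is determined exactly up to isometries of the group, apart from one explicit family of projections over $\mathrm{SO}(3)$ with an additional conjugation. If $L$ is the largest retained degree, moments up to order $8L^2$ and $128L^6$, respectively, suffice. We prove an analogous theorem for all compact connected Lie groups, under a bandwidth condition and a stabilizer condition. In particular, the distribution of a single pixel determines a generic function of bandlimit $L\ge5$ on the two-sphere, up to rotation and reflection.

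## 1 Introduction

In orbit recovery, a signal is estimated from noisy copies, each moved by an unknown element of a group [2]. Multi-reference alignment (MRA) is the case of shifts. When the copies are seen in full, the data determine precisely the orbit of the signal.

An imaging device sees only a linear image of each copy, and then it is no longer clear what the data determine. Cryo-electron microscopy (cryo-EM) loses the handedness of a molecule. Balanov, Katz, Bendory and Edidin [1] analyze a projection in MRA that likewise enlarges the cyclic group to the dihedral group, and $\mathrm{SO}(2)$ to $\mathrm O(2)$. They ask which projections preserve the invariant information in low-order moments, and which replace it by that of a larger group. Behind this lies a more basic question, which we address here: what does an arbitrary projection lose, even when all moments are known?

**The projected orbit-recovery model.** A compact group $G$ acts on a signal $\theta$, and we observe
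$$y_i=\Pi(g_i^{-1}\theta)+\varepsilon_i,\qquad i=1,\dots,N. \tag{1.1}$$
Here $g_i$ is Haar-uniform, $\Pi$ is a known linear map, and $\varepsilon_i\sim\mathcal N(0,\sigma^2I)$. The map $\Pi$ may be a tomographic projection, a filter, a mask, or a single pixel. The data give access to the law of the *view function* $F_\theta(g)=\Pi(g^{-1}\theta)$. Every measure-preserving rearrangement of $G$ leaves this law unchanged. The difficulty is to decide which rearrangements produce the view function of another signal.

**Moment-based recovery.** Earlier identifiability theorems use the structure of a particular projection. Three moments suffice for generic signals in the model of [1]; Weicht and Wein [3] study an even-length variant. Tomographic projection onto $m$ dimensions preserves all moments of order at most $m$ [4]. In cryo-EM, under conditions on the radial representation, three moments determine a generic volume locally [5] and up to $\mathrm O(3)$; for the latter, see [6] and the earlier work cited there. For a given representation and projection, [2] provides computational tests. We know of no earlier description of the ambiguities that covers arbitrary projections.

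**Connection with Torelli problems.** The density of a scalar view function is a period of its complex level sets. Our question is therefore related to generic Torelli theorems [7, 8], and to the recovery of a univariate polynomial from its matrix of exponential periods [9]. Here, however, we are given only one exponential integral. The analogous question for Laurent polynomials is studied in [10]. Assaad [11] recovers a polynomial of Gaussian variables from the joint moments of several correlated evaluations. Our tools are Pham's theory of Lefschetz thimbles [12], ideas from Sabbah's work on tame functions [13], and Deligne's theorems on monodromy [14].

**Main results.** The formal statements are Theorems 3.2, 3.4 and 3.6.

**Theorem 1.1 (Informal theorem).** *Let $L$ be the largest harmonic degree that $\Pi$ retains. Suppose that $G=\mathrm{SO}(2)$ and $L\ge1$, or that $G=\mathrm{SO}(3)$ and $L\ge17$. For generic $\theta$, the moments up to order $d=8L^2$, respectively $d=128L^6$, determine $F_\theta$ up to an isometry of $G$. The only further ambiguity is an explicit conjugation, for the projections of Definition 3.1.*

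No lower bound on the rank of $\Pi$ is needed. Under a condition on multiplicities, the indistinguishable signals form one orbit of a compact linear group (Corollary 3.3), as in the picture suggested in [1]. Section 5 shows that the conclusion of Theorem 1.1 fails for $\mathrm{SO}(3)$ with $L=1$, and for a two-dimensional torus at arbitrarily large bandlimit.

Debiased empirical moments of order at most $d$ have variance $O(\sigma^{2d}/N)$ for $\sigma\ge1$ [2], and the second moment bounds the norm of $F_\theta$. Compactness then gives the following.

**Corollary 1.2 (High-noise sample complexity).** *In the setting of Theorem 1.1, let $\sigma\ge1$ and $N/\sigma^{2d}\to\infty$. Then a least-squares fit of the debiased moments recovers $F_\theta$ consistently, up to the stated ambiguities.*

These orders far exceed the three moments needed for full cryo-EM images. Growth with $L$ is unavoidable for arbitrary projections: one pixel of a spherical function needs $d\ge(L+1)^2-3$, by counting parameters.

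**Organization of the paper.** Section 2 introduces the model and its complexification. Section 3 states the results and proves them for general groups and for $\mathrm{SO}(2)$. Section 4 treats $\mathrm{SO}(3)$. Section 5 gives counterexamples and open questions.

## 2 Preliminaries

We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if this holds in both directions.

### 2.1 The projected orbit-recovery model

**Problem 2.1.** Let a compact connected Lie group $G$ act orthogonally on a finite-dimensional real space $V$. Let $\Pi:V\to\mathbb R^m$ be linear and not $G$-invariant. Call $\theta,\theta'\in V$ *indistinguishable* if $F_\theta$ and $F_{\theta'}$ have the same law under Haar measure. Describe the signals indistinguishable from a generic $\theta$.

Here *generic* means outside a proper algebraic subset. Let $H$ be the stabilizer of $\Pi$. A *row* of $\Pi$ is any combination $\lambda^\top\Pi$ with $\lambda\in\mathbb R^m$. We write $H_\lambda$ for its stabilizer, and put $f_\lambda=\lambda^\top F_\theta$ and $f'_\lambda=\lambda^\top F_{\theta'}$.

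For $\mathrm{SO}(2)$ and $\mathrm{SO}(3)$, let $V_\ell$ be the irreducible representation of degree $\ell$. The *visible bandlimit* $L$ is the largest $\ell$ such that $\Pi$ is nonzero on a copy of $V_\ell$.

### 2.2 Complex views and low-frequency functions

For an orthogonal action of a compact Lie group, the orbit of a real vector under the complexified group is closed. Its stabilizer is the complexification of the real stabilizer [15]. We use this fact repeatedly.

In particular, $M=\{\Pi g^{-1}:g\in G\}\cong G/H$ lies in the smooth irreducible affine variety
$$X=\{\Pi g^{-1}:g\in G_{\mathbb C}\}\cong G_{\mathbb C}/H_{\mathbb C}.$$
Let $n\ge1$ be its dimension. The view function extends to the linear function $x\mapsto x\theta$ on $X$. The invariant probability measure of $M$ extends to an invariant holomorphic $n$-form $\omega$, defined up to sign. Put $d\nu=|\omega\wedge\bar\omega|$.

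If $M$ is not orientable, $\omega$ lives on the double cover $\tilde X$ given by the orientation-preserving subgroup of $H$. In that case, chains and (co)homology are taken on $\tilde X$, and we always keep only their anti-invariant part under the deck involution. This does not change integrals of $h\omega$ for functions $h$ on $X$. In the orientable case, $\tilde X=X$.

Equivariant resolution [16] gives a smooth projective compactification $\bar X$ of $\tilde X$ that maps to the projective closure of $X$ and has a simple normal crossing boundary $D$. In algebraic local coordinates with $D=\{z_1\cdots z_r=0\}$,
$$\|x\|\asymp|z^a|^{-1},\qquad h\omega=u_h\,\omega_{\log},\qquad \omega_{\log}=\frac{dz_1\wedge\dots\wedge dz_n}{z_1\cdots z_r},$$
where $z^a=z_1^{a_1}\cdots z_r^{a_r}$ and all $a_j\ge1$.

**Definition 2.2 (Low-frequency functions).** For $\alpha>0$, let $E_\alpha=E_\alpha(\Pi)$ be the space of holomorphic functions $h$ on $X$ with $\int_X|h|^2\|x\|^{-2\alpha}d\nu<\infty$.

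For point evaluation of trigonometric polynomials of degree $L$, this is the span of the frequencies below $\alpha L$.

**Lemma 2.3.**

1. *$h\in E_\alpha$ if and only if $|u_h|\lesssim\|x\|^{\alpha-\epsilon}$ near $D$ for some $\epsilon>0$.*
2. *$E_\alpha$ is a finite-dimensional space of regular functions, stable under $G$ and complex conjugation. If it is nonzero, it contains $1$.*
3. *If $h\in E_\alpha$, then $|h|\lesssim\|x\|^\alpha$, and hence $h^k\in E_{k\alpha}$ for $k\ge1$.*

*Proof.* By Laurent expansion, the integral converges exactly when $u_h$ has a pole of order less than $\alpha a_j$ along each $\{z_j=0\}$. This gives (1). It also shows that the forms $h\omega$ are sections of one line bundle on $\bar X$, which gives regularity and finite dimension. Stability is clear. For a real orthonormal basis $h_j$ of $E_\alpha\subset L^2(M)$, the sum $\sum h_j^2$ is invariant, hence a positive constant. So $\sum|h_j|^2\gtrsim1$, and $1\in E_\alpha$.

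For (3), let $\xi_I$ run over an orthonormal basis of $\wedge^n\mathfrak g$, for an invariant inner product. Again $\sum_I\omega(\xi_I)^2$ is a positive constant. The vector fields of $\mathfrak g$ are tangent to $D$, so $|h|\lesssim\max_I|h\,\omega(\xi_I)|\lesssim|u_h|$. ∎

### 2.3 Population moments and genericity

The $d$-th population moment is $T^{(d)}(\theta)=\mathbb E\,F_\theta(g)^{\otimes d}$.

Fix a countable algebraically closed field $\Bbbk\subset\mathbb C$ over which the model, its moments and our auxiliary constructions are defined. Call a signal *very general* if its coordinates are algebraically independent over $\Bbbk$. Almost every signal is very general, and so is almost every point in the orbit of a very general signal. If $\theta,\theta'$ are very general, then for almost every $\lambda$ they remain so for the row $\lambda^\top\Pi$, over the algebraic closure of $\Bbbk(\lambda)$.

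**Lemma 2.4.** *Let $\mathcal R\subset V\times V$ be closed. Suppose it contains every pair of very general signals whose moments agree up to order $d$. Then, for generic $\theta$, it contains every pair $(\theta,\theta')$ whose moments agree up to order $d$.*

*Proof.* Let $T$ be the truncated moment map, and let $Y$ be the real Zariski closure of its image. The maximal rank of $T$ is $r=\dim Y$. Let $B$ be the union of the singular locus of $Y$ and the image of the points of rank less than $r$. By the semialgebraic Sard theorem [17], $\dim B<r$. So $T^{-1}(B)$ lies in a proper algebraic set.

If $T(\theta)=T(\theta')\notin B$, then $T:V\to Y$ is a submersion at both points. Near $(\theta,\theta')$, the fiber product $V\times_YV$ is then a manifold, and both of its projections are submersions. Almost all of its nearby points are therefore very general pairs. Since $\mathcal R$ is closed, it contains $(\theta,\theta')$. ∎

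## 3 Main results

The isometries of $\mathrm{SO}(3)$ are the maps $g\mapsto ag^{\pm1}b$. The factor $a$ is the usual rotation ambiguity. Handedness in cryo-EM is the case where $b$ is the half-turn about the beam. Inversion occurs when $V$ consists of all functions of bandlimit $L$ on the group and $\Pi$ is a point evaluation. There is one more ambiguity.

**Definition 3.1 (Single-channel projections).** A projection over $\mathrm{SO}(3)$ is *single-channel* if, for some circle subgroup $\mathbb T$,
$$\Pi=\Pi_0+\operatorname{Re}(w\psi).$$
Here $\Pi_0$ is $\mathbb T$-invariant, $w\in\mathbb C^m$, and $\psi:V\to\mathbb C$ is linear with nonzero weight under $\mathbb T$. We call $\Pi_0+\operatorname{Re}(\bar w\psi)$ a *conjugate* of $\Pi$ and write $F^\dagger_\theta$ for its view function.

On each coset $g\mathbb T$, the value $\psi(g^{-1}\theta)$ is uniform on a circle centered at zero. Hence $F_\theta^\dagger$ and $F_\theta$ have the same law.

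**Theorem 3.2 (Arbitrary projections over $\mathrm{SO}(3)$).** *Let $G=\mathrm{SO}(3)$ and $L\ge17$. For generic $\theta$ and every $\theta'$, the following are equivalent.*

- *(a) $T^{(d)}(\theta')=T^{(d)}(\theta)$ for all $d\le128L^6$.*
- *(b) $\theta$ and $\theta'$ are indistinguishable.*
- *(c) For some isometry $\phi$ of $G$, either $F_{\theta'}=F_\theta\circ\phi$, or $\Pi$ is single-channel and $F_{\theta'}=F^\dagger_\theta\circ\phi$.*

**Corollary 3.3 (The enlarged symmetry group).** *Suppose in addition that $\Pi$ vanishes on no nonzero subrepresentation, and that some $V_\ell$ with $\ell\ge2$ has multiplicity between $1$ and $2\ell$. Then there is a compact group $\hat G\subset\mathrm{GL}(V)$ such that the signals indistinguishable from a generic $\theta$ form the orbit $\hat G\theta$.*

**Theorem 3.4 (Arbitrary projections over $\mathrm{SO}(2)$).** *Let $G=\mathrm{SO}(2)$. For generic $\theta$ and every $\theta'$, the moments agree up to order $8L^2$ if and only if $F_{\theta'}(\varphi)=F_\theta(\pm\varphi+c)$ for some sign and some $c$.*

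*Suppose also that $\Pi$ vanishes on no nonzero subrepresentation. Then the reflection occurs exactly when the image in $\mathbb C^m$ of each weight space of $V_{\mathbb C}$ is closed under complex conjugation.*

For other groups we impose a condition.

**Assumption 3.5.** Some row of $\Pi$ has stabilizer $H$, and $E_\alpha$ separates the points of $M$ for some $\alpha<1/2$.

**Theorem 3.6 (Compact connected groups).** *Under Assumption 3.5, $M$ has a $G$-invariant Riemannian metric with the following property. For generic $\theta$ and every $\theta'$, the moments agree up to order $2(\deg X)^2$ if and only if $F_{\theta'}=F_\theta\circ\phi$ for an isometry $\phi$ of $M$.*

**Corollary 3.7.**

1. *Fix a norm on $\mathfrak g$. There is a constant $C_G$ such that Assumption 3.5 holds whenever some row has trivial stabilizer and, for every unit $\xi\in\mathfrak g$, the function $s\mapsto\Pi\exp(s\xi)$ contains a frequency of at least $C_G$.*
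2. *Let $L\ge2n+1$. A generic polynomial of degree at most $L$ on the sphere $S^n$ is determined among all such polynomials, up to $\mathrm O(n+1)$, by the first $8L^{2n}$ moments of its value at one uniform point.*

Isometries preserve the law. In each theorem, it remains to derive the isometry from the moments. By Lemma 2.4, **we may assume that both $\theta$ and $\theta'$ are very general.**

The proof has three steps. For one row, we first show that the moments determine the periods attached to all complex critical points. We then transfer low-frequency functions from one signal to the other, and show that the transfer preserves joint laws. Finally, we show that the resulting isometry does not depend on the row.

### 3.1 From moments to exponential periods

In Sections 3.1 and 3.2, we take $m=1$ and fix $\alpha<1/2$ with $E_\alpha\ne0$. Let $f,f'$ be the two view functions on $X$. Primes mark objects attached to $f'$.

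**Lemma 3.8.**

1. *The function $f$ has $\mu$ critical points $x_i$, where $1\le\mu\le\deg X$ and $\mu$ does not depend on $\theta$. They are nondegenerate, have distinct values $v_i$, and are permuted transitively by $\operatorname{Aut}(\mathbb C/\Bbbk(\theta))$.*
2. *Near each point of $D$ we have $f=\eta/z^a$, where $\eta$ is a unit or can be taken as the coordinate $z_{r+1}$.*
3. *In the ambient Hermitian metric, $\|\nabla f\|\gtrsim1$ outside a compact subset of $X$.*
4. *A holomorphic function $h$ lies in $E_\alpha$ if and only if*
$$\int_X|h|^2(1+|f|)^{-2\alpha}d\nu<\infty. \tag{3.1}$$

*Proof.* The pairs $(x,\theta)$ with $x$ critical form the conormal bundle of $X$, which is irreducible of dimension $\dim V$. It dominates $V_{\mathbb C}$, because every real $f$ has a maximum on $M$. The projection is thus generically finite and étale, with transitive Galois action. The local branches of the critical values satisfy $dv_i=x_i$, so they are distinct. The critical points are the isolated solutions of the linear equations $\xi f=0$, $\xi\in\mathfrak g$, so $\mu\le\deg X$.

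The linear functions have no base point on $D$. Bertini's theorem on each stratum of $D$ gives (2). Accordingly, one of the fields $z_1\partial_1$ and $\partial_{r+1}$ differentiates $f$ to size $\asymp\|x\|$. Both fields have length $\lesssim\|x\|$, which proves (3).

Condition (3.1) implies $h\in E_\alpha$ because $1+|f|\lesssim\|x\|$. The converse follows from (2), Lemma 2.3(1), and the integrability of $|z_{r+1}|^{-2\alpha}$. ∎

**Thimble integrals.** Let $\Sigma=\{v_i\}$. Call a unit complex number $\zeta$ *admissible* if it is not parallel to the difference of two distinct points of $\Sigma\cup\Sigma'$. Let $\delta_i(t)\subset\{f=t\}$ be the cycle vanishing at $x_i$. Over the ray $v_i+\zeta\mathbb R_+$ it sweeps out a thimble $\Gamma_i^\zeta$. For regular $h$ and $\operatorname{Re}(\tau\zeta)>0$, put
$$\rho_i(h;t)=\int_{\delta_i(t)}\frac{h\omega}{df},\qquad I_i(h;\tau)=\int_{\Gamma_i^\zeta}he^{-\tau f}\omega=\int_{v_i+\zeta\mathbb R_+}e^{-\tau t}\rho_i(h;t)\,dt.$$
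By Lemma 3.8(3), $f$ is topologically trivial at infinity. The following standard facts therefore apply [12, 13, 18].

- **(P1)** The period $\rho_i(h)$ continues analytically in $\mathbb C\setminus\Sigma$, with polynomial growth in sectors. Near $v_i$, it is $(t-v_i)^{n/2-1}$ times a holomorphic function. There is a full asymptotic expansion
$$I_i(h;\tau)\sim C_ie^{-\tau v_i}\tau^{-n/2}\big(h(x_i)+O(\tau^{-1})\big),\qquad C_i\ne0,$$
uniform in closed subsectors. By Watson's lemma, it determines $\rho_i(h)$.
- **(P2)** The spaces $\mathcal C_\zeta=H_n(\tilde X,\{\operatorname{Re}(f/\zeta)\gg0\};\mathbb C)$ form a local system over the circle. For admissible $\zeta$, the thimbles are a basis. The integrals extend linearly to $I_\Gamma(h;\tau)$ for $\Gamma\in\mathcal C_\zeta$, and transport of $\Gamma$ gives analytic continuation in $\tau$. For a compact cycle, $I_\Gamma$ is the ordinary integral.
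- **(P3)** Intersection pairs $\mathcal C_\zeta$ with $\mathcal C_{-\zeta}$, compatibly with transport. Up to nonzero constants, the $\Gamma_i^\zeta$ and the $\Gamma_i^{-\zeta}$ are dual bases.

By (P1), nonzero integrals attached to different critical values are linearly independent. In particular, $\Gamma\mapsto I_\Gamma(1)$ identifies $\mathcal C_\zeta$ with a $\mu$-dimensional space $\mathcal S$ of functions. This space contains the moment generating function $Z(\tau)=\mathbb E\,e^{-\tau f}$, the integral over the real cycle.

**Lemma 3.9 (Growth at the origin).** *If $\beta>0$ and $h\in E_\beta$, then $I_\Gamma(h;\tau)=O(|\tau|^{-\beta})$ as $\tau\to0$ in closed subsectors.*

*Proof.* It suffices to treat a thimble. Transport $\delta_i(t)$ along the ray by the normalized gradient of $f$. The speed is eventually bounded, by Lemma 3.8(3). So for large $t$ the cycle lies in $\{f=t,\ \|x\|\le C|t|\}$. By Hardt's theorem [17], this family of sets is semialgebraically trivial over a tail of the ray. We may therefore represent the cycles by the slices of one semialgebraic $n$-chain $\Gamma_0$, on which $\|x\|\asymp|f|$.

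Work in a chart, on $\Gamma_0\cap\{\|x\|\le R\}$. The real and imaginary parts of $\log z_1,\dots,\log z_r,z_{r+1},\dots,z_n$ range over intervals of length $O(\log R)$. By semialgebraicity, any $n$ of them define a map with boundedly many isolated points in each fiber. The area formula shows that $|\omega_{\log}|$ has mass $O(\log^nR)$ on this set. Lemma 2.3(1) now gives, on the tail,
$$\int|\rho_i(h;t)|\,|t|^{-\beta}|dt|\lesssim\int_{\Gamma_0}\|x\|^{-\epsilon}|\omega_{\log}|<\infty.$$
Since $|e^{-\tau t}|\lesssim|\tau t|^{-\beta}$ there, the lemma follows. ∎

**Proposition 3.10 (Moments determine all local periods).** *Suppose the moments of $f$ and $f'$ agree up to order $2\mu^2$. Then $Z=Z'$ and $\mathcal S=\mathcal S'$. After relabeling, $v_i'=v_i$ and $\rho_i'(1)=c_i\rho_i(1)$ with $c_i\ne0$.*

*Proof.* Let $\mathcal W$ be $\mathcal S$ or $\mathcal S+\mathcal S'$, of dimension $r\le2\mu$. For each admissible $\zeta$, it has a basis $\Phi_1,\dots,\Phi_r$ of thimble integrals. The number of basis elements attached to a value $v$ is the dimension of the span of the period germs at $v$. So the sum $s$ of the attached values does not depend on $\zeta$.

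Let $\Delta$ be any $r\times r$ minor of the matrix $(\partial_\tau^j\Phi_b)$. Changing the basis, or continuing around $0$, multiplies $\Delta$ by a constant. By (P1), $e^{\tau s}\Delta$ is bounded at infinity. Since $f^j\in E_{\alpha+j}$, Lemma 3.9 gives $\partial^j_\tau\Phi_b=O(|\tau|^{-\alpha-j})$ at $0$. Hence
$$e^{\tau s}\Delta=\tau^{c}\times(\text{a Laurent polynomial}), \tag{3.2}$$
with the same $c$ for all minors. Being bounded at infinity, this function vanishes if it tends to zero at $0$.

Suppose $Z\ne Z'$, and include $Z-Z'$ in a basis of $\mathcal S+\mathcal S'$. The Wronskian then vanishes at $0$ to order at least
$$2\mu^2+1-(r-1)\alpha-r(r-1)/2>0.$$
It is therefore identically zero, a contradiction. So $Z=Z'$.

We next show that $Z$ determines $\mathcal S$. By (3.2), $\mathcal S$ is the solution space of an operator in $\mathbb C(\tau)[\partial]$. The monic operator $\mathcal D$ of least order that kills $Z$ is a right factor of it, so the solutions of $\mathcal D$ lie in $\mathcal S$.

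Choose a ray on which the numbers $\operatorname{Re}(\tau v_i)$ are distinct. Gaussian elimination gives a basis $(\Phi_i)_{i\in A}$ of $\ker\mathcal D$ with distinct dominant terms $I_i(1)$. Then $\partial^j\Phi_i/\Phi_i\to(-v_i)^j$ along the ray. By Cramer's rule, the coefficients of $\mathcal D$ tend to those of $\prod_{i\in A}(\partial+v_i)$.

The group $\operatorname{Aut}(\mathbb C/\Bbbk(\theta))$ fixes the Taylor coefficients of $Z$. It therefore fixes $\mathcal D$, and the values at infinity of its coefficients. So it preserves the nonempty set $\{v_i:i\in A\}$. By transitivity, $A$ contains every index, and $\ker\mathcal D=\mathcal S$.

The same holds for $f'$, so $\mathcal S=\mathcal S'$. The remaining claims follow from the linear independence noted after (P3). ∎

### 3.2 Transfer and consistency of low-frequency functions

We keep the hypothesis of Proposition 3.10. Say that $h,h'\in E_\alpha$ are *matched* if
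$$\frac{\rho_i(h)}{\rho_i(1)}=\frac{\rho'_i(h')}{\rho'_i(1)}\quad\text{near }v_i,\text{ for every }i.$$

**Lemma 3.11 (Transfer).** *There is a linear map $h\mapsto h'$ on $E_\alpha$, preserving real functions, such that $h$ and $h'$ are matched.*

*Proof.* Let $Y_t$ be the closure of $\{f=t\}$ in $\bar X$. By Lemma 3.8(2), these form a projective family over $\mathbb C$ with smooth total space, and the only singular points of fibers lie over the $x_i$. On $\mathbb C\setminus\Sigma$, let $\mathbb V=H^{n-1}(Y_t;\mathbb C)$, with intersection form $Q$.

If $h$ satisfies (3.1), then $h\omega$ is locally square-integrable on the total space, and so extends holomorphically. Thus $s_h=h\omega/df$ is a holomorphic section of $H^{n-1,0}(Y_t)$. By Fubini's theorem and the same extension principle, $h\mapsto s_h$ is a bijection from $E_\alpha$ onto the holomorphic sections $s$ of this bundle with
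$$\int_{\mathbb C\setminus\Sigma}|Q(s,\bar s)|\,(1+|t|)^{-2\alpha}\,dA(t)<\infty. \tag{3.3}$$

Identify cycles with their Poincaré duals, so that $\rho_i(h)=Q(s_h,\delta_i)$. Since $1\in E_\alpha$ and $\rho_i(1)\ne0$, we have $\delta_i\ne0$. By the Picard–Lefschetz formula, the monodromy at $v_i$ minus the identity has image $\mathbb C\delta_i$.

We use two theorems of Deligne [14, §4]. The local system $\mathbb V$ is semisimple. Also, the flat homomorphisms between two such systems form a Hodge substructure of weight zero in each fiber.

By semisimplicity, exactly one irreducible summand $\mathbb V_i$ has nontrivial monodromy at $v_i$. It has multiplicity one and is generated by $\delta_i$, so it is defined over $\mathbb Q$. It is self-dual, hence $Q$-orthogonal to the other summands. Its projector is a central idempotent in the algebra of flat endomorphisms. The connected circle group defining the Hodge structure fixes such idempotents. So $\mathbb V_i$ and its complement are sub-variations of Hodge structure.

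By irreducibility, $\gamma\mapsto Q(s_1,\gamma)$ identifies $\mathbb V_i$ with the span of the analytic continuations of $\rho_i(1)$. By Proposition 3.10, these spans are the same for $f$ and $f'$. We obtain a bijection between the distinct summands, and flat isomorphisms $\iota:\mathbb V'_i\to\mathbb V_i$ with $\iota\delta'_j=c_j\delta_j$.

Each $\iota$ spans a one-dimensional Hodge structure of weight zero. It thus has type $(0,0)$ and is a multiple of a real map. By Schur's lemma, it preserves $Q$ up to a constant. Hence it preserves $H^{n-1,0}$ and multiplies $|Q(s,\bar s)|$ by a constant.

Define a section $s'$ of $\sum_i\mathbb V_i'$ by $Q'(s',\gamma')=Q(s_h,\iota\gamma')$. It has type $(n-1,0)$ and satisfies (3.3). So it comes from some $h'\in E_\alpha$, and $\rho_j'(h')=c_j\rho_j(h)$ for every $j$.

Finally, $f$ and $f'$ are real, so complex conjugation preserves matching. Averaging the map with its conjugate makes it real. ∎

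To show that the transfer respects products, we need a form of the nonnegativity of the spectrum at infinity (compare [13]). We prove it with Pham's pairing.

**Lemma 3.12 (Vanishing).** *Let $U$ assign to each $\Gamma\in\mathcal C_\zeta$ a holomorphic function on $\{\operatorname{Re}(\tau\zeta)>0\}$, linearly and compatibly with transport. Suppose that, in closed subsectors,*

- *each $U(\Gamma_i^\zeta)/I_i(1)$ has an asymptotic expansion in nonnegative powers of $1/\tau$ at infinity;*
- *$U(\Gamma)=O(|\tau|^{2\epsilon})$ at $0$, for some $\epsilon>0$.*

*Then all these expansions are zero.*

*Proof.* Fix $i$. We first find $q\in E_{n+\epsilon}$ with $q(x_i)=1$ and $q(x_j)=0$ for $j\ne i$. Take a smooth compactly supported $q_0$ with these values, constant near each critical point. For a basis $\xi_b$ of $\mathfrak g$, the weight
$$\chi=n\log\sum_b|\xi_bf|^2+\epsilon\log(1+\|x\|^2)$$
is strictly plurisubharmonic on the Stein manifold $\tilde X$. Hörmander's theorem for $(n,1)$-forms [19, Ch. VIII] gives $q_1$ with $\bar\partial q_1=\bar\partial q_0$ and $\int|q_1|^2e^{-\chi}d\nu<\infty$. Near $x_j$, the factor $e^{-\chi}\asymp\|x-x_j\|^{-2n}$ is not integrable, so $q_1(x_j)=0$. Also $e^{-\chi}\gtrsim\|x\|^{-2n-2\epsilon}$. Take $q=q_0-q_1$, averaged over the deck involution if there is one.

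For dual bases $\Gamma_j$ of $\mathcal C_\zeta$ and $\Gamma_j^\vee$ of $\mathcal C_{-\zeta}$, set
$$P(\tau)=\tau^n\sum_jU(\Gamma_j)(\tau)\,I_{\Gamma_j^\vee}(q;-\tau).$$
This does not depend on the bases, so $P$ is single-valued on $\mathbb C\setminus\{0\}$. It is $O(|\tau|^\epsilon)$ at $0$ by Lemma 3.9. Using thimble bases, we see that it is bounded at infinity. By Liouville's theorem, $P=0$.

The limit of $P$ at infinity is a nonzero multiple of the constant term of $U(\Gamma_i^\zeta)/I_i(1)$. So all constant terms vanish. Now apply the same argument to $\tau U$, $\tau^2U$, and so on. ∎

**Lemma 3.13 (Consistency).** *If $h$ and $h'$ are matched, then $\mathbb E[h^ke^{-\tau f}]=\mathbb E[h'^ke^{-\tau f'}]$ for all $k$ and $\tau$.*

*Proof.* The equality $\mathcal S=\mathcal S'$ defines an isomorphism $J:\mathcal C_\zeta\to\mathcal C'_\zeta$ by $I'_{J\Gamma}(1)=I_\Gamma(1)$. It commutes with transport and sends each thimble to a multiple of the corresponding thimble. It sends the real cycle to the real cycle, since $Z=Z'$. It suffices to prove
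$$I_\Gamma(h^k)=I'_{J\Gamma}(h'^k)\quad\text{for all }\Gamma.$$
This holds for $k=0,1$. Let $k\ge2$, and assume it for smaller powers.

Let $\kappa_k$ be the $k$-th cumulant formed from the normalized moments $I_i(h^j)/I_i(1)$. We claim that $\kappa_k=O(\tau^{1-k})$ at infinity. Integrate $e^{-\tau(f-sh)}\omega$ over a fixed neighborhood of $x_i$ in the thimble. For small complex $s$, the saddle point method gives $e^{-\tau v_i(s)}\tau^{-n/2}A(s,\tau)$, where $A$ is holomorphic in $s$ and $|A|\asymp1$. By Cauchy's estimates, the $k$-th derivative of its logarithm at $s=0$ is $O(\tau)$. Up to an exponentially small error, this derivative equals $\tau^k\kappa_k$. This proves the claim.

Put
$$U(\Gamma)=\tau^{k-1}\big(I_\Gamma(h^k)-I'_{J\Gamma}(h'^k)\big).$$
The lower moments agree, so $U(\Gamma_i^\zeta)/I_i(1)=\tau^{k-1}(\kappa_k-\kappa'_k)$ is bounded at infinity. By Lemmas 2.3(3) and 3.9, $U=O(|\tau|^{k-1-k\alpha})$ at $0$. This exponent is positive because $\alpha<1/2$. Lemma 3.12 and (P1) give $U=0$. ∎

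Let $E$ be the space of real elements of $E_\alpha$, with the inner product of $L^2(M)$. Let $\mathrm{ev}:M\to E^*$ be the evaluation map.

**Proposition 3.14 (One row).**

1. *If the moments agree up to order $2\mu^2$, there is an orthogonal map $\phi$ of $E^*$, preserving $\mathrm{ev}(M)$, such that $(f,\mathrm{ev})$ and $(f',\phi\circ\mathrm{ev})$ have the same joint law.*
2. *An automorphism of $X$ that preserves $M$, $f$ and $\pm\omega$ fixes every element of $E_\alpha$.*

*Proof.* By Lemmas 3.11 and 3.13 and polarization, the transfer preserves all joint moments of $f$ and the elements of $E$. In particular it is orthogonal. Let $\phi$ be its transpose. The variables are bounded, so the joint laws agree. Comparing supports shows that $\phi$ preserves $\mathrm{ev}(M)$.

For (2), let $\psi$ be the automorphism and let $h\in E$. Then $h\circ\psi\in E$ by (3.1). The critical values are distinct, so $\psi$ fixes each critical point, and each vanishing cycle up to sign. Taking $f'=f$, we see that $h\circ\psi-h$ is matched with $0$. Lemma 3.13 gives $\mathbb E(h\circ\psi-h)^2=0$. ∎

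### 3.3 Proof of Theorem 3.6

We must show that different rows give the same isometry. We continue the isometry to complex rows and show that it has no poles.

**Lemma 3.15 (Pole estimate).** *Let a complex linear algebraic group act on a smooth affine variety, preserving a smooth volume $\nu$. Let $h,f_0,f_1,f_0',f_1'$ be regular functions. Let $\phi_t$ be a branch near $t=0$ of an algebraic curve in the group, with*
$$(f_0+tf_1)\circ\phi_t=f'_0+tf'_1.$$
*If (3.1) holds for some $f\in\operatorname{span}(f_0,f_1)$, then $\|h\circ\phi_t\|\lesssim(1+\|\phi_t^{-1}\dot\phi_t\|)^\alpha$.*

*Proof.* The translates of these functions span finite-dimensional spaces, so the choice of norms does not matter. Put $\xi_t=\phi_t^{-1}\dot\phi_t$. Differentiation gives
$$f_1\circ\phi_t=f_1'-\xi_t(f_0'+tf_1').$$
So $f_1\circ\phi_t$, $f_0\circ\phi_t$ and $f\circ\phi_t$ are all $O(1+\|\xi_t\|)$. Substitute $\phi_t$ in (3.1) and restrict the integral to a fixed ball. ∎

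*Proof of Theorem 3.6.* The map $\mathrm{ev}$ embeds $M$ in $E^*$, and we give $M$ the induced metric. Let $\mathcal K$ be the compact group of orthogonal maps that preserve $\mathrm{ev}(M)$. Its complexification acts on $X\cong\mathrm{ev}(X)$ and preserves $\nu$.

By the slice theorem, the set $\Lambda$ of $\lambda$ with $H_\lambda=H$ is open, and it is nonempty by assumption. For these rows, $x\mapsto\lambda^\top x$ is an isomorphism of complex orbits. We have $\|\lambda^\top x\|\lesssim\|x\|$. Since $2\alpha<1$, we also have
$$\int_{|\lambda|\le R}\|\lambda^\top x\|^{-2\alpha}d\lambda\lesssim\|x\|^{-2\alpha}.$$
Hence $E_\alpha(\lambda^\top\Pi)=E_\alpha$ for almost every $\lambda\in\Lambda$. By Proposition 3.14(1), for almost every $\lambda\in\Lambda$ there is $\phi_\lambda\in\mathcal K$ with $f'_\lambda=f_\lambda\circ\phi_\lambda$. By Proposition 3.14(2), the stabilizer of $f_\lambda$ is trivial in $\mathcal K$, and hence in $\mathcal K_{\mathbb C}$.

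Fix one such $\lambda_0$. Almost every line through $\lambda_0$ contains infinitely many such points. At each of them, the algebraic equation $f_\lambda'=f_\lambda\circ\phi$ has exactly one solution in $\mathcal K_{\mathbb C}$. The equation therefore defines a rational map $\phi$ on the complex projective line.

Near any point of this line, including infinity, the equation has the form in Lemma 3.15. Suppose $\phi_t=t^{-k}(\Phi+O(t))$ with $k\ge1$ and $\Phi\neq0$. Orthogonality gives $\Phi^\top\Phi=0$, so $\phi_t^{-1}\dot\phi_t=\phi_t^\top\dot\phi_t=O(|t|^{-2k})$. Apply the lemma with $f=f_{\lambda_0}$ and $h$ in a basis of $E$. It gives $k\le2\alpha k$, a contradiction.

So $\phi$ has no poles and is constant. By linearity, $f'_\lambda=f_\lambda\circ\phi$ on the whole line, and thus $\phi=\phi_{\lambda_0}$. This holds for almost every line, so $F_{\theta'}=F_\theta\circ\phi_{\lambda_0}$. ∎

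*Proof of Corollary 3.7.* For (1), write $g=k\exp(is\xi)$ with $k\in G$, $s\ge0$ and $|\xi|=1$. Frequencies come in opposite pairs. Compactness of the unit sphere then gives $\|\Pi g^{-1}\|\gtrsim e^{(C_G-1)s}$. The Haar density and the entries of a fixed faithful representation grow at exponential rates that depend only on $G$. So these entries lie in $E_{1/3}$ if $C_G$ is large.

For (2), $X$ is the quadric $\{z^\top z=1\}$, embedded with degree $2L^n$, and $\|x\|\asymp\|z\|^L$. We have $\nu\{\|z\|\le R\}=O(R^{2n-2}\log R)$. So the coordinates of $z$ lie in $E_\alpha$ whenever $\alpha>n/L$. Every invariant metric on $S^n$ is round. ∎

### 3.4 Proof of Theorem 3.4

**Lemma 3.16 (Row-dependent phases).** *Let $A$ be a finite set of positive integers. For $j\in A$, let $B_j\ne0$ and $B_j'$ be linear maps from $\mathbb R^m$ to a complex vector space. Suppose that for $\lambda$ in a set of positive measure there is a unimodular $t_\lambda$ with $B'_j(\lambda)=t_\lambda^jB_j(\lambda)$ for all $j\in A$. Then either one $t$ works for all $\lambda$, or $A=\{j\}$ and*
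$$B_j(\lambda)=(\lambda^\top w)\beta,\qquad B'_j(\lambda)=c(\lambda^\top\bar w)\beta,\qquad|c|=1,$$
*for some $w\in\mathbb C^m$ and some vector $\beta$.*

*Proof.* Each $t_\lambda^j$ is a ratio $q_j$ of two linear forms. For distinct $i,j\in A$, comparing degrees in $q_i^j=q_j^i$ shows that both ratios are constant. If every $q_j$ is constant, the first alternative holds. Otherwise $A=\{j\}$ and $q_j=\lambda^\top w'/\lambda^\top w$ with coprime forms. Then $\lambda^\top w$ divides $B_j$. Unique factorization in the identity $|\lambda^\top w'|^2=|\lambda^\top w|^2$ gives $w'=c\bar w$. ∎

*Proof of Theorem 3.4.* Divide the visible frequencies by their greatest common divisor, and let $r\le L$ be the largest result. Then $X\cong\mathbb C^*$ has degree $2r$, and a general row has stabilizer $H$. The functions $z^{\pm1}$ lie in $E_\alpha$ for $\alpha>1/r$. So Theorem 3.6 applies if $r\ge3$.

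For $r\le2$, a centered row is $2\operatorname{Re}(b_1e^{i\varphi}+b_2e^{2i\varphi})$. Its moments satisfy
$$m_2=2(|b_1|^2+|b_2|^2),\qquad m_3=6\operatorname{Re}(b_1^2\bar b_2),\qquad 3m_5=(20|b_1|^2+30|b_2|^2)\,m_3.$$
If $r=1$, then $m_2$ determines the row up to rotation. If $r=2$, then $m_3\ne0$ for almost every row, and these three moments determine the row up to rotation and reflection. Reflect $F_{\theta'}$ if necessary, so that a rotation works for a set of rows of positive measure. Lemma 3.16 then gives a common rotation, or a reflection in its second alternative.

For the last statement, each Fourier coefficient of $F_\theta$ at a nonzero frequency is a generic vector in the image of a weight space. Reflection conjugates this coefficient. The result is a view function exactly when each image is closed under conjugation. ∎

## 4 Arbitrary projections over SO(3)

Assumption 3.5 can fail over $\mathrm{SO}(3)$ for arbitrarily large $L$, since $\Pi$ may contain only low frequencies about some axis. We show that $E_\alpha$ still contains nonconstant functions, and that this is enough. Throughout, $L\ge17$ and $\alpha=0.48$.

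### 4.1 Existence of low-frequency functions

Write $g\in G_{\mathbb C}$ as $k\exp(is\xi)$, with $k\in G$, $s\ge0$, and $\xi$ a unit rotation generator. Then $\|g\|\asymp e^s$, and Haar measure has density $\sinh^2s$. If a real unit vector $p$ makes an angle $\vartheta$ with the axis of $\xi$, then $\|gp\|\asymp1+e^s\sin\vartheta$. Therefore, for $\epsilon>0$,
$$\int\|g\|^{-2-\epsilon}dg<\infty,\qquad\int\|gp\|^{-3}\|g\|^{-\epsilon}dg<\infty. \tag{4.1}$$
A real vector $\pi$ with finite stabilizer has a component of positive weight about every axis. By compactness,
$$\|g\pi\|\gtrsim\|g\|. \tag{4.2}$$
Finally, a branch $b_t$ of an algebraic curve in $G_{\mathbb C}$ satisfies, for each real unit vector $p$,
$$\|\dot b_tb_t^{-1}\|\lesssim\|b_tp\|/|t|. \tag{4.3}$$
To see this, take $p$ to be the third axis and lift $b_t$ to $\mathrm{SL}_2(\mathbb C)$, with columns $c_1,c_2$. Then $\|b_tp\|\asymp\|c_1\|\|c_2\|$, while $\|\dot b_tb_t^{-1}\|\lesssim\|\dot c_1\|\|c_2\|+\|c_1\|\|\dot c_2\|$.

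**Lemma 4.1.** *There is an open ball $\Lambda\subset\mathbb R^m$ on which one of the following holds.*

1. *$H_\lambda=H$ is a circle or the normalizer of a circle.*
2. *$H_\lambda$ is finite, and there is a fixed nonzero $u\in V_\ell$ such that the functions $h_v(g)=\langle v,gu\rangle$, $v\in V_\ell$, lie in $E_\alpha(\lambda^\top\Pi)$. The vector $u$ is zonal of degree $2$, octahedral of degree $4$, or icosahedral of degree $6$.*

*Proof.* Put $\pi_\lambda=\Pi^\top\lambda$. Consider its component in a visible copy of $V_L$, as a binary form of degree $2L$. Its roots come in antipodal pairs, so it is a product of $L$ real quadratics. These correspond to $L$ axes $p_j$ in $\mathbb R^3$, the Maxwell axes. Choose $\Lambda$ so that their multiplicities and the conjugacy class of $H_\lambda$ are constant.

Norms of binary forms are multiplicative up to constants, so $\|g\pi_\lambda\|\gtrsim\prod_j\|gp_j\|$. At each $g$, all distinct axes but at most one satisfy $\|gp_j\|\gtrsim\|g\|$. Let $\gamma$ be $L$ minus the largest multiplicity, and let $p$ be any axis such that all other axes have multiplicity at most $L/2$. Then
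$$\|g\pi_\lambda\|\gtrsim\|g\|^\gamma,\qquad\|g\pi_\lambda\|\gtrsim\|gp\|^{L/2}. \tag{4.4}$$

*Case A: some axis $p$ has multiplicity greater than $L/2$.* By Bertini's theorem, the multiple roots of a general member of a linear system are base points. After shrinking $\Lambda$, the axis $p$ is therefore independent of $\lambda$. It is unique, so $H_\lambda$ preserves it. If $H_\lambda$ is infinite, we are in this case and (1) holds. Otherwise, let $u$ be zonal of degree $2$ about $p$.

*Case B: all multiplicities are at most $L/2$.* Let $S_\lambda$ be the set of elements of $H_\lambda$ with the least nonzero rotation angle. Orbits of axes have at least three elements under the tetrahedral and octahedral groups, and at least six under the icosahedral group. This gives the following bounds.

| $H_\lambda$ | size of $S_\lambda$ | $\gamma$ |
|---|---|---|
| cyclic or dihedral | at most 3 | at least 9 |
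| tetrahedral or octahedral | at most 8 | at least 12 |
| icosahedral | 12 | at least 15 |

We claim that $S_\lambda$ is constant. Along a line meeting $\Lambda$, its elements are the solutions in $G_{\mathbb C}$ of $b\pi_\lambda=\pi_\lambda$ with a given trace. They continue to an algebraic function with $|S_\lambda|$ branches. Near any point of the projective line, a branch satisfies $b_t(\pi_0+t\pi_1)=\pi_0+t\pi_1$. Differentiating, and using (4.3) and (4.4) for a fixed $\lambda\in\Lambda$ on the line, we get
$$\|b_t\|^\gamma\lesssim\|b_t\pi_\lambda\|\lesssim1+\|\dot b_tb_t^{-1}\|\lesssim\|b_t\|/|t|.$$
A pole would thus have order at most $1/(\gamma-1)$. It would also have order at least $1/|S_\lambda|$, which the table excludes. So all branches are constant, proving the claim.

If $H_\lambda$ is polyhedral, it is generated by $S_\lambda$ and so is constant. Take $u$ to be its octahedral or icosahedral invariant. Otherwise $H_\lambda$ preserves the axis $p$ of a fixed element of $S_\lambda$, or any axis if it is trivial. Take $u$ zonal of degree $2$ about $p$.

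*Integrability.* We need $\int\|gu\|^2\|g\pi_\lambda\|^{-0.96}dg<\infty$. For zonal $u$, we have $\|gu\|^2\asymp\|gp\|^4$, while (4.2) and (4.4) give
$$\|g\pi_\lambda\|^{0.96}\gtrsim\|g\|^{0.1}\|gp\|^{0.43L},\qquad0.43L>7.$$
For polyhedral $u$, the integrand is $\lesssim\|g\|^{2\ell-0.96\gamma}\lesssim\|g\|^{-2.4}$. Both cases follow from (4.1). ∎

### 4.2 Recovery of one row

**Proposition 4.2.** *Consider one row as in Lemma 4.1(2), with view functions $f,f'$ of two very general signals. If their moments agree up to order $128L^6$, then $f'=f\circ\phi$ for an isometry $\phi$ of $G$.*

*Proof.* In $G_{\mathbb C}\subset\mathbb P^3$, the critical points of $f$ are isolated common zeros of three forms of degree $2L$. So $\mu\le8L^3$, and Proposition 3.14 applies. Write $\mathrm{ev}(M)=G/K$, where $K$ fixes $u$. We obtain an isometry $\phi$ of an invariant metric on $G/K$ such that the law of $f'$ on $gK$ equals the law of $f$ on $\phi(gK)$. By continuity, this holds for every $g$.

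*Finite $K$.* Lift $\phi$ to an isometry of a left-invariant metric on $S^3$. The isometry group has dimension $3$, $4$ or $6$. In dimension $6$, the curvature is constant and the metric is bi-invariant [20]. Otherwise, the left translations form the derived subgroup of the identity component. They are then normal, so each isometry is a left translation composed with an automorphism.

In all cases, the lift descends to an isometry $\tilde\phi$ of $G$. For each $g$, we have $f'(g)=f(\tilde\phi(g)k)$ for some $k\in K$. One $k$ works on a set of positive measure, and hence everywhere by analyticity.

*Infinite $K$.* Now $u$ is zonal about $p$, and $K$ is the circle $\mathbb T$ about $p$ or its normalizer. Isometries of $S^2$ and $\mathbb{RP}^2$ lift to maps $g\mapsto agb$ with $b$ normalizing $\mathbb T$. After composing $f'$ with such a map, $f$ and $f'$ have the same law on each coset $gK$.

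They also have the same law on each $g\mathbb T$. Indeed, if the stabilizer of the row lies in $\mathbb T$, then the coordinates of $gp$ lie in $E_\alpha$, since $\|gp\|\lesssim\|gu\|$. In that case $K=\mathbb T$. Otherwise each function has the same law on both components of $gK$.

Up to reflection, the restrictions to $g\mathbb T$ are view functions for the circle acting on $V$. Their signals are very general for almost every $g$. By the proof of Theorem 3.4,
$$f'(gt)=f(g\,t_gt^{\pm1})\quad\text{for all }t\in\mathbb T,$$
for some $t_g\in\mathbb T$. Expand $f=\sum_j\beta_j$ with $\beta_j(gt)=t^j\beta_j(g)$, and expand $f'$ likewise. Then $\beta_0'=\beta_0$ and $|\beta_j'|=|\beta_j|$. Moreover, on a set of positive measure,
$$\beta'_j=t_g^j\beta_j\ \text{ for all }j,\qquad\text{or}\qquad\beta'_j=t_g^{-j}\bar\beta_j\ \text{ for all }j. \tag{4.5}$$

We work in the unique factorization domain $\mathbb C[\mathrm{SL}_2]$, whose units are constants. We claim that a nonzero $\beta_j$ with $j>0$ is squarefree, and that its irreducible factors have positive weight. It is a general member of a left-invariant linear system, which has no base points. If only the degree $\ell=j$ occurs, then $\beta_j$ is a general binary form in one column, and the claim is clear. Otherwise some weight-$j$ vector that occurs is not a highest weight vector. The system then has a two-dimensional image, and $\beta_j$ is irreducible by Bertini's theorem.

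Now $\beta_j'$ divides $\beta_j\bar\beta_j$ and has weight $j$. The factors of positive weight have total weight exactly $j$. So $\beta_j'=c_j\beta_j$ with $|c_j|=1$.

In the first case of (4.5), evaluation at one point gives $c_j=t^j$ for a single $t$. In the second case, comparing factors shows that $\beta_j^i$ is proportional to $\beta_i^j$ whenever the weights $i,j>0$ both occur. Squarefreeness forces $i=j$, so only one positive weight occurs, and again $c_j=t^j$ for some $t$. Thus $f'(g)=f(gt)$. ∎

### 4.3 Proof of Theorem 3.2

Assume (a). In case (1) of Lemma 4.1, $M$ is $S^2$ or $\mathbb{RP}^2$, and $\deg X\le2L^2$. As in Corollary 3.7(2), the functions on $M$ of degree at most two lie in $E_\alpha$, since $\alpha L>3$. Theorem 3.6 applies, and its isometry lifts to $G$.

Consider case (2). By Proposition 4.2, $f'_\lambda$ and $f_\lambda$ differ by an isometry for almost every $\lambda\in\Lambda$. Equivalence under the compact group $G\times G$ is an algebraic condition on $\lambda$. After composing $F_{\theta'}$ with inversion if necessary, we therefore have, for every $\lambda$,
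$$f'_\lambda=f_\lambda\circ\phi_\lambda,\qquad\phi_\lambda(g)=a_\lambda gb_\lambda.$$

For almost every $\lambda\in\Lambda$, the maximum set of $f_\lambda$ is a single coset of $H_\lambda$. So if $(a,b)$ fixes $f_\lambda$, then $b$ normalizes $H_\lambda$, and $(a,b)$ acts on $G_{\mathbb C}/H_\lambda$. By Proposition 3.14(2), it fixes each $h_v$. The same then holds for the complex stabilizer. Hence $h_v\circ\phi_\lambda$ does not depend on the choice of $\phi_\lambda$, even among complex solutions.

Fix one such $\lambda_0$. On almost every line through it, the functions $h_v\circ\phi_\lambda$ depend rationally on $\lambda$. Along a local branch $(a_t,b_t)$, their total norm is
$$R_t\asymp\|a_t\|^\ell\,\|b_tu\|.$$
We have $\|b_tp\|\lesssim\|b_tu\|$, where $p$ is the axis of $u$ in the zonal case, and is arbitrary otherwise by (4.2). Applying (4.3) to $a_t^{-1}$ and $b_t$ gives $\|\phi_t^{-1}\dot\phi_t\|\lesssim R_t/|t|$. Lemma 3.15, on $G_{\mathbb C}$, yields $R_t\lesssim(R_t/|t|)^\alpha$. Hence
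$$R_t\lesssim|t|^{-\alpha/(1-\alpha)}=o(|t|^{-1}).$$
So these rational functions have no poles and are constant. By compactness of $G\times G$, the constant is their value at $\lambda_0$.

Compose $F_{\theta'}$ with $\phi_{\lambda_0}^{-1}$. For almost every $\lambda\in\Lambda$, we now have $a_\lambda gb_\lambda u=gu$ for all $g$. So the conjugacy class of $a_\lambda$ lies in a coset of the stabilizer of $u$, which has dimension at most one. Nontrivial conjugacy classes have dimension two. Therefore $a_\lambda=1$, and $b_\lambda$ fixes $u$.

One component of the stabilizer of $u$ serves for a set of rows of positive measure. If the stabilizer is finite, linearity in $\lambda$ finishes the proof. Otherwise, after one more right translation, $f'_\lambda(g)=f_\lambda(gt_\lambda)$ with $t_\lambda\in\mathbb T$. Apply Lemma 3.16 to the components of positive weight. Its first alternative gives $F_{\theta'}=F_\theta\circ\phi$.

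In its second alternative, $\Pi$ has only the weights $0,\pm j$, and the weight-$j$ part of $F_\theta$ takes values in a line $\mathbb Cw$. Since $\theta$ is very general, this part takes values in a line for every signal. The weight-$j$ part of $\Pi$ has rank at most one on each irreducible summand. If two summands had different image lines, a general signal supported on both would contradict the previous sentence. So $\Pi$ is single-channel, and $F_{\theta'}=F_\theta^\dagger\circ\phi$. ∎

*Proof of Corollary 3.3.* Let $\hat G$ be the group of linear maps that send every signal to an indistinguishable one. It is closed and preserves the positive definite form $\mathbb E\|F_\theta\|^2$, so it is compact.

The view functions form a space $\bigoplus_jV_j\otimes W_j$ with $W_j\subset V_j\otimes\mathbb R^m$. Left and right translations act on the first and second factors. By hypothesis, $1\le\dim W_\ell\le2\ell$.

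We first exclude inversion. Choose a row that contracts $W_\ell$ to a subspace $W\subset V_\ell$ of dimension $r\ge1$. The degree-$\ell$ part of this row of $F_\theta$ is a generic element of $V_\ell\otimes W$. Its span in the first factor is a generic $r$-plane, and is the same for $F_\theta^\dagger$. Inversion exchanges the two factors, so it could occur only if this plane were a rotation of $W$. But the Grassmannian has dimension at least $2\ell>3$.

Hence $F_{\theta'}(g)=F^*_\theta(agb)$, where $F^*$ is $F$ or $F^\dagger$. Let $V(b)$ be the subrepresentation of signals $\vartheta$ for which $F^*_\vartheta(\,\cdot\,b)$ is a view function. It contains $\theta$ and all invariant vectors.

If $V(b)$ omits part of the degree-$\ell$ component, it has codimension at least $5$, whereas $\dim G=3$. The remaining $b$ lie in one coset of the stabilizer of $W_\ell$. This subgroup is proper, since $2\ell+1$ does not divide $\dim W_\ell$, so it has dimension at most $1$. For these $b$, a proper $V(b)$ has codimension at least $3$.

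The proper subspaces $V(b)$ therefore miss a generic $\theta$, and so $V(b)=V$. The identity $F_{B\vartheta}(g)=F^*_\vartheta(agb)$ now defines an element $B\in\hat G$ with $B\theta=\theta'$. ∎

## 5 Discussion and outlook

### 5.1 Ambiguities that are not isometries

**A torus.** Let $G=\mathrm{SO}(2)^2$, with unimodular coordinates $(z,z')$. Observe one value of $A(z)+\operatorname{Re}(B(z)z')$, where $A$ is a real trigonometric polynomial and $B$ is a complex polynomial, both of degree at most $L$. The law depends only on $A$ and $|B|$. Reflecting zeros of $B$ in the unit circle, as in phase retrieval, gives $2^L$ indistinguishable signals. Generically, no two are translates. The isometries of a flat two-torus account for at most twelve translation classes. So for $L\ge4$, Theorem 3.6 fails without the condition on $E_\alpha$.

**Bandlimit one.** Let $G=\mathrm{SO}(3)$ and $F(g)=(\operatorname{tr}g^\top A_1,\operatorname{tr}g^\top A_2)$, with unknown matrices $A_1,A_2$. In unit quaternions, this is a pair of traceless quadratic forms $Q_1,Q_2$ on $\mathbb R^4$. Its law depends only on the quartic $\det(tI-\lambda_1Q_1-\lambda_2Q_2)$. A generic such quartic has eight definite symmetric determinantal representations, up to $\mathrm O(4)$ [21]. So Theorem 3.2 needs some lower bound on $L$.

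### 5.2 Future work

The threshold $17$ comes from the estimates in Lemma 4.1. We have not classified all projections with $L\le16$. The moment orders are probably not sharp either: for one pixel on $S^2$ with $L\ge5$, the least sufficient order lies between $(L+1)^2-3$ and $8L^4$.

Our proof relies on analytic continuation, and it does not give a stable algorithm. It also leaves open which projections attain the identifiability described here with only three moments.
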